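# Safe Data-Driven Control from a Robust Gain: Adversarial Noise Costs a Factor Three in Tube Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how far online data can reduce the conservatism of tube-based control when the noise is adversarial and the constraints may never be violated. The plant is linear with measured state, the constraints are convex, and the noise lies in a centered zonotope. A gain and an invariant error set are known for the initial set of models. For every $\kappa>3$ such that this tube, enlarged by $\kappa$, fits in the constraints, a finite safe exploration certifies every nominal trajectory that the true plant admits with the enlarged tube. No $\kappa<3$ has this property. Suppose also that the tube is small relative to the constraints, and that the model error on it is small relative to the noise. The learner can then meet any specification that a controller knowing the plant can meet against about three times the noise. In the worst case such exploration takes time exponential in the dimension, and we find the exponential rate up to a factor $O(\log\kappa)$. For a single finite-horizon task, polynomially many safe runs reach the optimum, with the enlarged tube, of some model that nearly fits the data.

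## I. Introduction

Robust data-driven predictive control replaces an unknown plant by the set of models that explain a noisy trajectory. In the tube-based scheme of Russo and Proutiere [1], which builds on [2], this set is enclosed in a matrix zonotope. The model error along the nominal trajectory is treated as a second disturbance. Far from the data, it can exceed the noise by an arbitrarily large factor.

The conclusion of [1] suggests exciting the system to shrink the model set. Under the noise model of [1], it is not clear what this can achieve. An adversary can prevent identification forever, and every experiment must be safe for all models that have not been excluded. We therefore ask how much control performance can be recovered safely, and how long this takes.

Let $d$ be the number of states and inputs. We assume a linear plant with measured state, convex constraints and a symmetric noise set. We also assume a gain with an invariant tube valid for all initial models. The upper bounds require that this tube, enlarged by $\kappa$, fits in the constraints around the origin. We prove the following.

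1. For any $\kappa>3$, a finite safe exploration certifies every nominal trajectory of the true plant that is feasible with the enlarged tube (Theorem 1). The factor depends neither on $d$ nor on the initial model error along the trajectory.
2. The same exploration competes with all causal controllers that know the plant, on all specifications (Theorem 2). The price is an explicit factor in the noise bound. It can be made arbitrarily close to three when the tube is small relative to the constraints and the model error on the tube is small relative to the noise.
3. For one finite-horizon task, polynomially many safe runs attain the optimum, with the enlarged tube, of some model in the initial set (Theorem 3). This replaces a min-max problem by a max-min value.
4. The constant three is optimal in all these statements, even if every candidate plant could perform the task (Theorem 4).
5. For large $\kappa$, competing with the true plant takes time about $\exp(d/\kappa^2)$ in the worst case, up to logarithmic factors in the exponent (Theorems 1 and 5).

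Theorems 1 and 2 bound the number of experiments and make no claim about computation. Theorem 3 uses only centroids and ordinary tube problems.

## II. Related work

Tube MPC for a known model is classical [3]. Recent data-driven work improves the tube, the terminal set or the data-collection input [4]–[6]. Adaptive MPC updates the model set online while keeping the constraints [7], [8], and [9] plans informative trajectories with a safe backup. Convergence of the set to the true plant is proved for random noise that approaches the boundary of its bounding set [8], [10]. The safe learning guarantees of [11] also use random noise. For adversarial noise, consistent model chasing [12] bounds the number of mistakes, whereas we allow no constraint violation. See [13] for an exact scalar minimax result in that line of work.

The closest antecedents are in worst-case identification. With bounded inputs and no state constraints, a stable impulse response can be identified to within twice the noise bound [14]. Reaching any constant multiple of that bound takes exponentially long [15], [16]. Misspecified linear bandits show a related $\sqrt d$ loss [17], [18]. These results suggest both our constant and our time scale, and Theorem 5 adapts their hiding argument.

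Here the set of safe experiments is itself unknown, and must be enlarged along one trajectory. To our knowledge, the following points are new:

- Safety during learning does not increase the constant.
- The guarantee transfers to arbitrary known-model controllers.
- The constant cannot be lowered even when every model can perform the task.
- In that max-min form, the exponential barrier disappears for tube controllers.

Our counting argument combines the tensor powers of Barvinok [19] and Alon [20] with the determinant potential used for linear bandits [21]. Algorithm 2 combines the center-of-gravity method with the reuse of earlier runs, an idea familiar from learning MPC [22].

## III. Problem Statement and Preliminaries

### A. Set Representations

A *body* is a compact convex set that is symmetric about the origin and has nonempty interior. A full-dimensional centered zonotope is an example. A body $\mathcal W$ is the unit ball of a norm $\|\cdot\|_{\mathcal W}$. Sums of sets are Minkowski sums. For convex $\mathcal C$ and $a,b\ge0$, we have $a\mathcal C+b\mathcal C=(a+b)\mathcal C$.

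### B. Problem Statement

**Model.** Let $x_t\in\mathbb R^n$, $u_t\in\mathbb R^m$, $z_t=(x_t,u_t)$ and $d=n+m$. The state is measured, and the plant is
$$x_{t+1}=\Theta_0z_t+w_t,\qquad \Theta_0=[A_0\ \ B_0].$$
The *residual* of a transition for a model $\Theta=[A\ \ B]$ is $x_{t+1}-\Theta z_t$.

**Assumption 1.** The noise lies in a known body $\mathcal W$ and is otherwise arbitrary. The plant $\Theta_0$ lies in a known compact convex set $\mathcal M$. The constraint is $z_t\in\mathcal Z$, where $\mathcal Z$ is compact and convex.

For example, $\mathcal M$ can be the matrix zonotope of [1], or the exact set of models consistent with offline data.

**Assumption 2.** A gain $K$ and a body $\mathcal E$ containing the initial state are known, with
$$(A+BK)\mathcal E+\mathcal W\subseteq\mathcal E\qquad\text{for all }[A\ \ B]\in\mathcal M.$$

Under the common Lyapunov function assumed in [1], a large enough sublevel set is such an $\mathcal E$. The tube cross-section is $\mathcal F=\{(e,Ke):e\in\mathcal E\}$. It accounts for the noise, but not for the model error along a nominal trajectory.

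We write inputs as $u_t=Kx_t+v_t$ and call $v$ the *feedforward*. The nominal trajectory $\bar z^\Theta_t(v)$, with state $\bar x^\Theta_t(v)$, is the noise-free response of $\Theta$ to $v$ from the zero state. It is linear in $v$.

**Definition 1.** A sequence $v$ is a *$\kappa$-plan* for $\Theta$ if $\bar z^\Theta_t(v)+\kappa\mathcal F\subseteq\mathcal Z$ for all $t\ge0$.

**Problem statement.** A *learner* is a deterministic causal input law that knows everything above except $\Theta_0$ and the noise. It is *safe* if $z_t\in\mathcal Z$ at all times, for every plant in $\mathcal M$ and every noise sequence. A tube controller that knows $\Theta_0$ may use any $1$-plan. We seek the least $\kappa$ for which a safe learner can come to use the $\kappa$-plans of $\Theta_0$.

Two quantities enter the time bounds:
$$S=\max_{(x,u)\in\mathcal Z}\|x\|_{\mathcal W},\qquad R=\max\Big\{16,\ 1+\max_{\Theta,\Theta'\in\mathcal M,\ z\in\mathcal Z}\|(\Theta-\Theta')z\|_{\mathcal W}\Big\}.$$
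Without learning, the second disturbance in [1] can be of order $R$ times the noise.

## IV. Method

Throughout this section, fix $\kappa>3$ with $\kappa\mathcal F\subseteq\mathcal Z$, and set
$$\eta=\frac{\kappa-3}{4},\qquad \tau=1+\eta,\qquad H=\big\lceil S\max\{8/\eta,\ \ln(S/\eta)\}\big\rceil .$$
Thus $\kappa=3\tau+\eta$. By convexity,
$$\bar z+\kappa\mathcal F\subseteq\mathcal Z\quad\Longrightarrow\quad\alpha\bar z+\kappa\mathcal F\subseteq\mathcal Z\qquad(0\le\alpha\le1).\tag{1}$$
In particular, a scaled-down $\kappa$-plan is a $\kappa$-plan.

**Lemma 1 (Error dynamics).** Let $\Theta\in\mathcal M$.

(i) Suppose a trajectory with feedforward $v$ starts in $c\mathcal E$, and its residuals for $\Theta$ before time $t$ lie in $c\mathcal W$. Then $z_t\in\bar z_t^\Theta(v)+c\mathcal F$.

(ii) If $v=0$, $\|x_0\|_{\mathcal W}\le S$, and the residuals lie in $\mathcal W$, then $x_H\in\tau\mathcal E$.

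(iii) Suppose $\bar z^\Theta_t(v)\in\mathcal Z$ for all $t$. Fix $t_*\ge0$ and let $\alpha_t=\max\{0,1-|t-t_*|/H\}$. With $\alpha v=(\alpha_tv_t)_t$,
$$\bar z_t^\Theta(\alpha v)\in\alpha_t\bar z_t^\Theta(v)+\tfrac\eta8\mathcal F.$$

*Proof.* (i) The error $e_t=x_t-\bar x_t^\Theta(v)$ obeys $e_{t+1}=(A+BK)e_t+r_t$, where $r_t$ is the residual. It stays in $c\mathcal E$ by Assumption 2.

(ii) We have $\mathcal W\subseteq\mathcal E\subseteq S\mathcal W$. Hence $(A+BK)\mathcal E+S^{-1}\mathcal E\subseteq\mathcal E$, and comparing support functions gives $(A+BK)\mathcal E\subseteq(1-1/S)\mathcal E$. For $c\ge1$, one step therefore maps $c\mathcal E=\mathcal E+(c-1)\mathcal E$ into $(1+(1-1/S)(c-1))\mathcal E$. Thus $\|x_H\|_{\mathcal E}\le1+Se^{-H/S}\le\tau$.

(iii) The sequence $\alpha_t\bar z^\Theta_t(v)$ is a trajectory from the zero state with feedforward $\alpha v$. Its residuals $(\alpha_{t+1}-\alpha_t)\bar x^\Theta_{t+1}(v)$ have norm at most $S/H\le\eta/8$. Apply (i). ∎

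### A. Safe Learning Phase

Let $\Sigma$ be the set of models in $\mathcal M$ whose residuals on all online transitions so far lie in $\mathcal W$. It always contains $\Theta_0$.

An *experiment* is a feedforward of length $3H$, applied from the current state. An *outcome* is any trajectory that it can produce with a model in $\Sigma$ and noise in $\mathcal W$. An experiment is

- *safe* if every outcome stays in $\mathcal Z$ and ends with its state in $\tau\mathcal E$;
- *informative* if every outcome contains a transition whose residual, for some model in $\Sigma$, lies outside $\tau\mathcal W$.

> **Algorithm 1: Safe exploration**
>
> While a safe and informative experiment exists, run one and update $\Sigma$.

The algorithm is safe by construction and needs no reset of the plant. We first bound its duration, and then show what its termination implies.

**Lemma 2 (Counting).** Let $y_1,\dots,y_L\in\mathbb R^p$, and let $f_1,\dots,f_L$ be linear functionals with
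$$|f_j(y_i)|\le1\ \ (i<j),\qquad f_j(y_j)\ge\tau,\qquad |f_j(y_i)|\le R\ \ (\text{all }i,j).$$
For an integer $k\ge1$, put $D=\binom{p+k-1}{k}$ and $L_k=\lceil8kD\ln R\rceil$. If $L_k\le\tau^{2k}$, then $L<L_k$.

*Proof.* Otherwise, truncate the sequence so that $L=L_k$. Note that $\tau\le R$. Let $\varphi_i\in\mathbb R^D$ list the monomials of degree $k$ in $y_i$. Then $f_j(y_i)^k=g_j^\top\varphi_i$ for some $g_j$ in the span of the $\varphi_i$. On this span, define the positive definite matrices
$$V_0=\frac1{LR^{2k}}\sum_{i=1}^L\varphi_i\varphi_i^\top,\qquad V_j=V_{j-1}+\varphi_j\varphi_j^\top.$$
We have $g_j^\top V_{j-1}g_j\le j\le\tau^{2k}\le(g_j^\top\varphi_j)^2$. By Cauchy–Schwarz, $\varphi_j^\top V_{j-1}^{-1}\varphi_j\ge1$, so $\det V_j\ge2\det V_{j-1}$. Since $V_L=(1+LR^{2k})V_0$ and $L\le R^{2k}$,
$$2^L\le(1+R^{4k})^D\le R^{5kD}.$$
This gives $L<8kD\ln R$, a contradiction. ∎

**Lemma 3 (Number of experiments).** Algorithm 1 stops after $L$ experiments, where, for an absolute constant $C$,
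$$L\le\Big(\frac{\kappa^2}{\kappa-3}\Big)^{C(d/\kappa^2+\ln\ln R)}.\tag{2}$$
If $\kappa\ge16\sqrt{d\ln R}$, then $L\le16\,d\ln R$.

*Proof.* Experiment $j$ produces a transition $y_j=(z,x^+)$ whose residual has norm above $\tau$ for some model $\Theta_j$. This model is consistent with all earlier experiments. Choose $h_j$ of dual norm one that attains the norm of this residual, and set $f_j(z,x^+)=h_j^\top(x^+-\Theta_jz)$.

Every observed residual has the form $(\Theta_0-\Theta_j)z+w$ with $z\in\mathcal Z$, so its norm is at most $R$. Lemma 2 therefore applies with $p=2n+m\le2d-1$. Taking $k=1$ gives the last claim. For (2), we use $L_k\le9kD\ln R$ and distinguish two cases.

If $\tau\ge5$, take $k=\lceil25p/\tau^2+\log_2(9\ln R)\rceil$. Then
$$D\le(e(1+p/k))^k\le(\tau^2/4)^k,\qquad 9k\ln R\le4^k.$$
Hence $L<L_k\le\tau^{2k}$, which gives (2).

If $\tau<5$, note that $kD/p$ is the coefficient of $s^{k-1}$ in $(1-s)^{-p-1}$. Evaluating at $s=1/\tau$ gives $L_k\le\Lambda\tau^k$, where $\Lambda=9p(\tau/\eta)^{p+1}\ln R$. For the least $k$ with $\tau^k\ge\Lambda$, we obtain $L<L_k\le\tau^{2k}\le(5\Lambda)^2$. This gives (2), because $\kappa<19$ and $\tau/\eta\le\kappa^2/(\kappa-3)$. ∎

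In the rest of this subsection and the next, $\Sigma$ is the final model set. Define the model error on the tube by
$$\mu=\max\{\|(\Theta-\Theta')f\|_{\mathcal W}:\ \Theta,\Theta'\in\Sigma,\ f\in\mathcal F\}.$$
It is at most the corresponding quantity for $\mathcal M$. The next lemma shows that exploration cannot stop merely because the useful experiments are unsafe.

**Lemma 4 (Agreement of the remaining models).** Let $\Theta,\Theta'\in\Sigma$, and let $v$ be a $\kappa$-plan for $\Theta$. For all $t$,
$$\|\bar x_t^{\Theta'}(v)-\bar x_t^\Theta(v)\|_{\mathcal E}\le2\tau+\eta/4,\tag{3}$$
$$\|(\Theta'-\Theta)\bar z_t^\Theta(v)\|_{\mathcal W}\le(2+\mu)\kappa/3.\tag{4}$$

*Proof.* Fix $\Theta$. Let $G(v)$ be the supremum of the left side of (3) over $t$ and $\Theta'\in\Sigma$. The trajectory $\bar z^\Theta(v)$ has residuals in $R\mathcal W$ for each $\Theta'$, so $G(v)\le R$ by Lemma 1(i).

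Suppose first that $G(v)\le2\tau+\eta/2$. Then $\bar z_t^{\Theta'}(v)\in\mathcal Z$ for all $t$ and all $\Theta'\in\Sigma$. Fix $t_*$ and take $\alpha$ as in Lemma 1(iii). The sequence $\alpha v$ vanishes before $t_0=\max\{0,t_*-H\}$, and from $t_0+2H$ on. Use its entries at times $t_0,\dots,t_0+3H-1$ as an experiment, keeping these time labels.

The current state lies in $\tau\mathcal E$. By Lemma 1(i), Lemma 1(iii) and (1), every outcome satisfies
$$z_t\in\alpha_t\bar z_t^\Theta(v)+\big(G(v)+\eta/8+\tau\big)\mathcal F\subseteq\alpha_t\bar z_t^\Theta(v)+\kappa\mathcal F\subseteq\mathcal Z.$$
The last $H$ steps return the state to $\tau\mathcal E$, by Lemma 1(ii). The experiment is therefore safe.

Since the algorithm has stopped, this experiment is not informative. Thus a single outcome $z$ has residuals in $\tau\mathcal W$ for all models in $\Sigma$ simultaneously. Since $\alpha_{t_*}=1$, parts (i) and (iii) of Lemma 1 give
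$$z_{t_*}\in\bar z_{t_*}^{\Theta'}(v)+(\tau+\eta/8)\mathcal F\qquad\text{for all }\Theta'\in\Sigma.\tag{5}$$
Comparing (5) for $\Theta'$ and for $\Theta$ proves (3) at time $t_*$.

Subtracting the two residuals gives $\|(\Theta'-\Theta)z_{t_*}\|_{\mathcal W}\le2\tau$. Together with (5) for $\Theta$, this bounds the left side of (4) by $2\tau+\mu(\tau+\eta/8)$. Since $\tau+\eta/8\le\kappa/3$, (4) follows.

Finally, suppose $G(v)>2\tau+\eta/2$. By linearity, some $s\in(0,1)$ gives $G(sv)=2\tau+\eta/2$. The sequence $sv$ is a $\kappa$-plan, so the first case yields $G(sv)\le2\tau+\eta/4$. This is a contradiction. ∎

### B. Online Control Phase

We restart the clock when exploration ends, so that $x_0\in\tau\mathcal E$.

**Theorem 1 (Tube controllers).** Let Assumptions 1 and 2 hold, and let $\kappa>3$ satisfy $\kappa\mathcal F\subseteq\mathcal Z$. Algorithm 1 is safe and stops after $3HL$ steps, with $L$ bounded as in Lemma 3. Afterwards, apply any $\kappa$-plan $v$ of any model $\Theta\in\Sigma$ to the true plant. For every noise sequence,
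$$z_t\in\bar z_t^\Theta(v)+\kappa\mathcal F\subseteq\mathcal Z\qquad(t\ge0).$$
These certified plans include every $\kappa$-plan of $\Theta_0$.

*Proof.* Lemma 1(i) gives $z_t\in\bar z_t^{\Theta_0}(v)+\tau\mathcal F$. Apply (3) with $\Theta'=\Theta_0\in\Sigma$, and use $3\tau+\eta/4\le\kappa$. ∎

One unit of the tube pays for future noise. The other two pay for the disagreement between models that explain the same outcome. The statement holds for each sequence $v$, so the plan may be generated online by a recursively feasible receding-horizon controller.

The loss may be revealed after exploration. Optimizing over both $\Theta\in\Sigma$ and its $\kappa$-plans gives a nominal loss no larger than that of the best $\kappa$-plan of $\Theta_0$. One may also fix an arbitrary $\Theta\in\Sigma$. By (3), its $\kappa$-plans include all $(2\kappa-1)$-plans of $\Theta_0$.

**Arbitrary controllers.** Theorem 1 compares controllers with the same $K$ and $\mathcal E$. A controller that knows the plant could use a smaller tube, or nonlinear feedback. We now allow all such competitors.

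A *specification* is any set of infinite trajectories that stay in $\mathcal Z$. It may encode a bound on a loss or a reachability requirement, and need not be convex. A causal controller *meets it for $\Theta$ at level $c$* if all its closed-loop trajectories with $\Theta$, from $x_0$ and with noise in $c\mathcal W$, belong to the specification.

**Theorem 2 (All known-model controllers).** In the setting of Theorem 1, suppose that $\mathcal F\subseteq\lambda\mathcal Z$ with $\kappa\lambda<1$. Put
$$b=\frac{(2+\mu)\kappa}{3(1-\kappa\lambda)},\qquad\kappa'=\frac{1+b}{1-\mu-b\lambda},$$
and assume $\mu+b\lambda<1$. If a controller meets a specification at level $\kappa'$ for some $\Theta\in\Sigma$, then it meets it for $\Theta_0$ at level $1$. Consequently, the learner can meet every specification that a controller knowing $\Theta_0$ can meet at level $\kappa'$.

*Proof.* Consider any infinite trajectory $z$ of $\Theta$ that starts at $x_0$, has noise in $\kappa'\mathcal W$, and stays in $\mathcal Z$. Let $v_t=u_t-Kx_t$. Since $\kappa'\ge\tau$, Lemma 1(i) gives $z_t=\bar z^\Theta_t(v)+f_t$ with $f_t\in\kappa'\mathcal F$. Hence $\bar z_t^\Theta(v)\in(1+\kappa'\lambda)\mathcal Z$.

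It follows that $sv$ is a $\kappa$-plan for $s=(1-\kappa\lambda)/(1+\kappa'\lambda)$. Applying (4) to $sv$, and the definition of $\mu$ to $f_t$, we obtain
$$\|(\Theta_0-\Theta)z_t\|_{\mathcal W}\le b(1+\kappa'\lambda)+\kappa'\mu=\kappa'-1.\tag{6}$$

Now run the controller on the true plant. We show by induction that all residuals for $\Theta$ lie in $\kappa'\mathcal W$. Suppose that they do before time $t$. Continue $z_0,\dots,z_t$ using the same controller, the model $\Theta$ and zero noise. This infinite trajectory belongs to the specification, so (6) applies to $z_t$. The next actual residual is $(\Theta_0-\Theta)z_t+w_t$, which therefore lies in $\kappa'\mathcal W$.

The actual trajectory is thus a closed-loop trajectory of $\Theta$ at level $\kappa'$, and belongs to the specification. For the last claim, the learner selects any model in $\Sigma$ and any controller that meets the specification for it at level $\kappa'$. Such a pair exists because $\Theta_0\in\Sigma$. ∎

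For bounded $\kappa$, we have $\kappa'=1+2\kappa/3+O(\lambda+\mu)$ as $\lambda,\mu\to0$, uniformly in the dimension. For example, $\kappa=3.1$ and $\lambda,\mu\le0.02$ give $\kappa'<3.5$. Both smallness conditions hold when the plant is controllable and the noise is small.

**Corollary 1.** Let Assumption 1 hold with $\mathcal W=\varepsilon\mathcal W_1$ and $0\in\operatorname{int}\mathcal Z$, and let the plant start at the origin. Suppose that $(A_0,B_0)$ is controllable. Suppose also that, for a known $K$, the matrices $A+BK$ from $\mathcal M$ have a common quadratic Lyapunov function. Fix $c>3$. For all small enough $\varepsilon$, depending on the instance, a safe learner can meet, after a finite exploration, every specification that can be met for $\Theta_0$ at level $c$.

*Proof.* Take for $\mathcal E$ a Lyapunov ellipsoid of radius proportional to $\varepsilon$. Then $\lambda=O(\varepsilon)$.

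Choose a finite feedforward that is persistently exciting of order $n+1$. Scale it, independently of $\varepsilon$, so that all its nominal trajectories lie in $\frac12\mathcal Z$. For small $\varepsilon$ it is safe, and resting afterwards returns the state to $\tau\mathcal E$.

By [23, Corollary 2], the noise-free state-input vectors of a controllable system under such an input span $\mathbb R^d$. The observed vectors differ from them by $O(\varepsilon)$. Any two consistent models therefore differ by $O(\varepsilon)$, and so $\mu=O(\varepsilon)$. Now run Algorithm 1 with a $\kappa>3$ such that $1+2\kappa/3<c$, and apply Theorem 2. ∎

### C. Polynomially Many Runs for a Given Task

Suppose that a loss $\sum_{t<M}\ell_t$ is given, as in [1]. Let a planner assign to each $\Theta\in\mathcal M$ a $\kappa$-plan $v(\Theta)$ that vanishes from time $M$ on. Write $J_\kappa(\Theta)$ for its nominal loss. For convex losses, the best such plan solves a convex known-model tube problem.

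A *run* applies a feedforward for $M+H$ steps. Let $\Sigma^\tau$ be the convex set of models in $\mathcal M$ whose online residuals all lie in $\tau\mathcal W$.

> **Algorithm 2: Learning one task**
>
> 1. Let $\hat\Theta$ be the centroid of $\Sigma^\tau$. Set $v=v(\hat\Theta)$ and $s=2/R$.
> 2. Run $sv$. If a residual for $\hat\Theta$ was outside $\tau\mathcal W$, update $\Sigma^\tau$ and go to step 1.
> 3. If $s=1$, return $(\hat\Theta,v)$. Otherwise set $s\leftarrow\min\{1,(1+\eta/4)s\}$ and go to step 2.

**Theorem 3 (Max-min performance).** Let Assumptions 1 and 2 hold, let $3<\kappa\le7$, and suppose $\kappa\mathcal F\subseteq\mathcal Z$. Algorithm 2 is safe. It calls the planner at most $3nd\ln(R/\eta)$ times, and stops after at most
$$18\,nd\,\eta^{-1}\ln R\,\ln(R/\eta)$$
runs. Every later run of the returned plan stays in $\bar z^{\hat\Theta}_t(v)+\kappa\mathcal F\subseteq\mathcal Z$ and ends in $\tau\mathcal E$. Its nominal loss is $J_\kappa(\hat\Theta)\le\sup_{\Theta\in\mathcal M}J_\kappa(\Theta)$.

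*Proof.* Fix $\hat\Theta$ and $v$, and put
$$g=\max_{t\le M+H}\|\bar x_t^{\Theta_0}(v)-\bar x_t^{\hat\Theta}(v)\|_{\mathcal E}\le R.$$
A run of $sv$ from $\tau\mathcal E$ stays in $s\bar z^{\hat\Theta}_t(v)+(sg+\tau)\mathcal F$. Suppose $sg\le2\tau+\eta$. By (1) the run stays in $\mathcal Z$, and by Lemma 1(ii) it ends in $\tau\mathcal E$.

This condition holds at $s=2/R$. If a run passes the test in step 2, Lemma 1(i) puts it within $\tau\mathcal F$ of the nominal trajectories of both $\hat\Theta$ and $\Theta_0$. Hence $sg\le2\tau$. Since $\tau\le2$, the next scale $s'$ satisfies $s'g\le2\tau+\eta$. All runs are therefore safe. At termination $g\le2\tau$, which proves the claim about later runs.

Since $\ln(1+\eta/4)\ge\eta/5$, each model is used for at most $6\eta^{-1}\ln R$ runs.

To count the models, measure volume in the affine hull of $\mathcal M$. The set $\Sigma^\tau$ always contains $\Theta_0+(\eta/R)(\mathcal M-\Theta_0)$. Its volume is thus at least $(\eta/R)^{nd}$ times that of $\mathcal M$.

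By Grünbaum's theorem [24], a closed half-space containing the centroid of a full-dimensional compact convex set contains at least a fraction $1/e$ of its volume. After a rejection, the new set $\Sigma^\tau$ is disjoint from such a half-space. There are therefore at most $nd\ln(R/\eta)/\ln\frac e{e-1}$ rejections, and at most $3nd\ln(R/\eta)$ models. ∎

Approximate centroids suffice, with larger constants. They can be computed by random walks in polynomial time [25]. The algorithm propagates no matrix zonotope and solves no inner maximization.

## V. Examples and lower bounds

Our two main examples use the scalar plant
$$x_{t+1}=c\,a_t+q^\top y_t+w_t,\qquad u_t=(a_t,y_t)\in[-1,1]\times\mathcal Y.\tag{7}$$
Here $c\ge1$ is known and $q\in\mathcal Q\subset\mathbb R^N$ is unknown. We take $K=0$ and $\mathcal E=\mathcal W=[-1,1]$. The state constraint is
$$|x|\le c+\beta,$$
with $\beta>0$ specified below. Then $\mu=0$, and $\lambda=1/c$ can be arbitrarily small. A $\kappa$-plan for (7) keeps the constraints against all noise in $\kappa\mathcal W$. The examples therefore apply to both kinds of competitor in Section IV.

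**Optimality of the factor three.** One might expect a central model to halve the disagreement in (3), and so reduce the price to two. The next result excludes any such improvement.

**Theorem 4.** Let $1\le\kappa<3$, let $h>4/(3-\kappa)$ be an integer, and let $N=h^2$. For every $c\ge1$, there is an instance of (7) with zonotopic constraints and a convex input loss over $N$ steps, such that:

(i) Every plant has a $\kappa$-plan of loss at most $h$.

(ii) For every safe learner and every plant, some noise sequence makes the loss on every block of $N$ consecutive steps at least $(3-\kappa)h^2/4$.

*Proof.* Let $\beta=(\kappa+3)/2$, and take
$$\mathcal Q=\Big\{q\ge0:\ \sum_jq_j\le2\Big\},\qquad\mathcal Y=[0,1]^N+[-1,0]\mathbf 1.$$
With $e_j$ the $j$th unit vector, the loss at step $j$ of a block is $c|a-1|+\|y-e_j\|_\infty$.

(i) At step $j$, apply $(1,e_j)$ if $q_j\le2/h$, and $(1,0)$ otherwise. After $N$ steps apply zero. The nominal state lies in $[0,c+2/h]$ and $\kappa+2/h\le\beta$, so this is a $\kappa$-plan. Fewer than $h$ coordinates of $q$ exceed $2/h$, and each costs one unit.

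(ii) Put $y^+=\max\{0,y_1,\dots,y_N\}$ and $y^-=\min\{0,y_1,\dots,y_N\}$. On $\mathcal Y$ we have $y^+-y^-\le1$. Let the environment answer every input with
$$x^+=ca+y^++y^-.$$
For every $q\in\mathcal Q$ we have $q^\top y\in[2y^-,2y^+]$. This history is therefore produced by every plant with some admissible noise.

At any time, a plant with $q^\top y=2y^+$ is thus still possible, as is the noise $w=1$. Safety forces $ca+2y^++1\le c+\beta$, that is,
$$c(1-a)+2(1-y^+)\ge3-\beta.$$
Both terms are nonnegative. The loss at this step is at least $c(1-a)+(1-y^+)\ge(3-\kappa)/4$. ∎

The ratio of the two losses exceeds one, and is unbounded as $h$ grows. None of Theorems 1–3 can therefore hold with a universal factor below three, however long the exploration.

**Optimality of the exploration time.** For $\theta>1$, let $T(\theta)=(1-\theta^{-2})^{-(N-1)/2}$.

**Theorem 5.** Let $\kappa>3$, $N\ge2$ and $c\ge2\kappa+2$. In (7), take $\beta=(\kappa+1)/2$, $\mathcal Q=[-\kappa-2,\kappa+2]^N$, and the Euclidean unit ball as $\mathcal Y$. Fix a safe learner.

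(i) If $t<T((\kappa-1)/2)$, then for some plant and noise there is a $\kappa$-plan of that plant which cannot be started safely after $t$ steps.

(ii) Consider the task of reaching $x^+\ge2$ with $a=0$, announced in advance. If $t<T(\kappa+2)$, some plant has a $\kappa$-plan that performs this task at level $\kappa$, while some noise makes the learner fail during its first $t$ steps.

*Proof.* Answer every input with $x^+=ca$, and let $y_0,\dots,y_{t-1}$ be the resulting inputs. Let $\xi$ be uniform on the unit sphere. Its squared first coordinate has law $\mathrm{Beta}(\frac12,\frac{N-1}2)$, which is stochastically dominated by $\mathrm{Beta}(1,\frac{N-1}2)$. Hence
$$\mathbb P(|\xi^\top y_s|>1/\theta)\le1/T(\theta).$$
If $t<T(\theta)$, a union bound gives a unit vector $\xi$ for which both plants $q=\pm\theta\xi$ explain the history.

(i) Choose $\theta$ slightly larger than $(\kappa-1)/2$. The constant input $(1,\xi)$ is a $\kappa$-plan for $q=-\theta\xi$, since $c-\theta+\kappa\le c+\beta$. For $q=\theta\xi$ and $w=1$, it produces the state $c+\theta+1>c+\beta$.

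(ii) Take $\theta=\kappa+2$ and $q=\theta\xi$. The constant input $(0,\xi)$ is a $\kappa$-plan that performs the task at level $\kappa$. The learner observes $x^+=0$ whenever $a=0$. ∎

Take $c=2\kappa+2$. Then $d=N+2$, $S=O(\kappa)$ and $R=O(\kappa\sqrt d)$. For fixed $\kappa$ and $d\to\infty$, the best exponential rate $d^{-1}\ln(\text{time})$ for certifying all $\kappa$-plans lies asymptotically between
$$\frac12\ln\Big(1+\frac4{(\kappa-3)(\kappa+1)}\Big)\qquad\text{and}\qquad\frac C{\kappa^2}\ln\frac{\kappa^2}{\kappa-3}.$$
The ratio of these bounds is $O(\ln\kappa)$, uniformly as $\kappa\downarrow3$. On this family, polynomially many steps require $\kappa=\Omega(\sqrt{d/\ln d})$. They suffice for some $\kappa=O(\sqrt{d\ln d})$. Part (ii) shows that Theorem 3 cannot replace its supremum over models by the value of the true plant.

**A condition on $\mu$ is needed.** Consider
$$x^{(1)}_{t+1}=w^{(1)}_t,\qquad x^{(2)}_{t+1}=\theta x^{(1)}_t+u_t+w^{(2)}_t,\qquad|\theta|\le r.$$
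Take $x_0=0$, $\mathcal W=[-1,1]^2$, $K=0$ and $\mathcal E=[-1,1]\times[-r-1,r+1]$. Let $\mathcal Z$ be a large box, so that $\lambda$ is small. At level $\kappa'$, the known-model input $u=-\theta x^{(1)}$ keeps $|x_t^{(2)}|\le\kappa'$ for $t\ge1$.

If $w^{(1)}=0$ during exploration, nothing is learned about $\theta$, and $\mu=2r$. After a later noise $w^{(1)}=1$, no input can guarantee a bound below $r+1$. Any factor in Theorem 2 must therefore be at least $1+\mu/2$.

## VI. Conclusion

Given a robust gain whose enlarged tube fits in convex constraints, a linear plant can be learned safely under adversarial noise at the price of any factor above three in tube size. No factor below three works in general. When the tube and the model error on it are small, nearly the same factor suffices against all known-model controllers.

Three questions remain open here:

- The bounds on the exponential rate differ by a factor of order $\ln\kappa$.
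- We have not determined the best dependence on $\lambda$ and $\mu$ in Theorem 2.
- We give no efficient method for selecting the experiments of Algorithm 1.
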